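\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Equilibrium Tracking Without Strong Regularity: Lower Bounds and a Degree-Guided Newton Method for Game-Theoretic Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far strong regularity can be relaxed when a Nash equilibrium (NE) is tracked with $K$ solver iterations per sample. A recent theorem asserts that the tracking gains of Newton methods vanish as $K\to\infty$ under either strict semicopositivity or quasi-regularity. We disprove both assertions and give three general results. First, take any game Hessian with positive definite diagonal blocks that is strictly semicopositive, but not strongly regular, on a polyhedral critical cone. We construct a smooth parametric game with these data and a unique NE on which the Josephy-Newton method, moving to the nearest subproblem solution, fails for every $K$. It also destabilizes a linear plant that the exact NE stabilizes. Second, neither condition alone guarantees vanishing gains for any solver, even a randomized one, that learns the costs through $K$ derivative evaluations at the current state. Third, on polyhedral sets the two conditions together suffice locally, provided the subproblem solution is selected by a topological degree test. The resulting method converges quadratically with a radius independent of the state, and it tracks a locally unique Lipschitz equilibrium with doubly exponentially decaying gains.
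\end{abstract}

\section{Introduction}
In game-theoretic model predictive control (MPC), $N$ agents face a Nash equilibrium (NE) problem that depends on the measured state $x$:
\begin{equation}\label{game}
 \min_{a_i\in\A_i}\ J_i(a_i,a_{-i},x),\qquad i=1,\dots,N.
\end{equation}
Its first-order conditions form a generalized equation
\begin{equation}\label{GE}
 f(z,x)+\N_Z(z)\ni0,
\end{equation}
where $z=a$, $Z=\A=\prod_i\A_i$, and $f$ is the pseudogradient $F=\{\nabla_{a_i}J_i\}_i$. The Karush-Kuhn-Tucker (KKT) system of a generalized NE (GNE) problem has the same form, with $z=(a,\lambda)$ and $Z=\R^n\times\R^m_+$. The Josephy-Newton method \cite{josephy} takes $z^{k+1}$ to be a solution of
\begin{equation}\label{JN}
 f(z^k,x)+\nabla_zf(z^k,x)(z-z^k)+\N_Z(z)\ni0.
\end{equation}

A time-distributed solver keeps an estimate $v(t)$ of the solution $v^*(x(t))$. When $x(t+1)$ arrives, it performs $K$ iterations starting from $v(t)$ and calls the result $v(t+1)$. Closed-loop guarantees rest on an estimate for the error $e(t)=v(t)-v^*(x(t))$ of the form
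\begin{equation}\label{track}
 \|e(t+1)\|\le\alpha(K)\|e(t)\|+\theta(K)\|x(t+1)-x(t)\|,
\end{equation}
in which the gains $\alpha(K)$ and $\theta(K)$ tend to zero \cite{TDO}.

Tracking estimates are well established under Robinson's strong regularity \cite{rob80,zavala,DKRV,TDO}. Parametric Newton theory is also available under metric regularity \cite{aragon}, but on polyhedral sets the two properties coincide \cite{DR96}. For single-agent problems, path-following methods that allow nonunique multipliers have been developed \cite{KJ}. For one fixed problem much less is needed: Bonnans \cite{bonnans} proved quadratic convergence under semistability and hemistability.

Liu and Kolmanovsky \cite{LK} brought weaker conditions of this kind to games. They studied input-to-state stability of \eqref{JN} at a stable NE, for which strict semicopositivity of the game Hessian suffices, and of a semismooth Newton method at a quasi-regular KKT point. Their Theorem~9 then asserts \eqref{track} under either hypothesis, for isolated Lipschitz solutions. Its proof appeals to \cite[Lemma~1]{TDO}, which needs one convergence radius valid for all $x$. We show that the weaker hypotheses do not provide such a radius and that the assertion is false. Our examples do not contradict the results of \cite{LK} for a fixed game.

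For the Josephy-Newton method with the usual choice of the nearest solution, the relaxation gains nothing. Among strictly semicopositive Hessians with positive definite diagonal blocks and polyhedral critical cones, tracking is guaranteed \emph{if and only if} strong regularity holds (Theorem~\ref{thm:nec}). The closest converse results \cite{DR10,aragon} let the parameter perturb the equation in every direction, so that a unique Lipschitz solution already amounts to strong regularity. In our examples the NE is unique and smooth in $x$, and the failure belongs to the solver alone.

Changing the solver does not rescue either hypothesis. Under each one separately, $\theta(K)$ cannot be guaranteed to vanish for any method based on derivative evaluations at the current state (Theorem~\ref{thm:lower}). The closest earlier result is that of Boult and Sikorski \cite{BS}, who showed that finitely many evaluations cannot locate a zero of a smooth planar map of nonzero degree. We show that the obstruction persists with an exact warm start, arbitrarily small state changes, randomization, and a uniform semicopositivity margin.

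The two conditions together do suffice on polyhedral sets, once the solution of \eqref{JN} is chosen differently (Theorem~\ref{thm:pos}). Degree theory is a standard tool for proving that solutions persist \cite{GP,FP}. Here it is used inside the iteration, to reject solutions created by linearization. The result is quadratic convergence, uniform in $x$, without metric regularity.

\textit{Notation.} The Euclidean norm is $\|\cdot\|$, and $s_+=\max\{s,0\}$. For a closed convex set $Z$, $\Pi_Z$ is the projection and $\N_Z$ the normal cone. The dual of a cone $\C$ is $\C^*$. Degree means Brouwer degree. The smooth function $\varphi$ is given by $\varphi(s)=\exp(-1/s)$ for $s>0$ and $\varphi(s)=0$ otherwise.

\section{Newton Tracking for NE Problems}
Throughout, $Z$ is polyhedral and the state ranges over a compact set $\X\ni0$. Let $\bar z$ solve \eqref{GE} at $x=0$. Denote by $H=\nabla_zf(\bar z,0)$ the Jacobian, which for \eqref{game} is the game Hessian. Denote by $\C$ the critical cone, consisting of the tangent directions to $Z$ at $\bar z$ that are orthogonal to $f(\bar z,0)$. We call $(H,\C)$ the \emph{data} at $\bar z$, and define the data at other states in the same way.

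\subsection{Regularity conditions}
Let $S(q)=\{y: Hy+q+\N_\C(y)\ni0\}$. For a face $E$ of $\C$, let $P_E$ be the orthogonal projector onto its span.

\begin{defn}\label{def:reg}
The data $(H,\C)$ are
\begin{enumerate}
\item \emph{strongly regular} if $S(q)$ is a singleton for every $q$;
\item \emph{quasi-regular} if $I-P_E+P_EH$ is nonsingular for every face $E$;
\item \emph{strictly semicopositive}, for $\C=\prod_i\C_i$, if $\max_iy_i^T(Hy)_i\ge\mu\|y\|^2$ on $\C$ for some margin $\mu>0$.
\end{enumerate}
If $S(0)=\{0\}$, the \emph{index} is the degree of $y\mapsto y-\Pi_\C(y-Hy)$ at the origin.
\end{defn}

Item 1 is the polyhedral form of Robinson's condition \cite{DR96}. Item 2 follows \cite{FFK}. For a KKT system, its matrices include all the limiting Jacobians used to define quasi-regularity in \cite{LK}, and the two collections agree when $I-H$ is nonsingular. Item 3 gives index one. Indeed, it implies $S(0)=\{0\}$, and it is preserved along the segment from $H$ to $I$.

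If two solution branches leave the same point, no solver can follow both. The next definition excludes this trivial cause of failure.

\begin{defn}
The family \eqref{game} is \emph{well posed} if:

A1. Each $\A_i$ is a polytope, and each $J_i$ is $C^\infty$ and strongly convex in $a_i$ on $\A\times\X$.

A2. For each $x\in\X$ there is exactly one NE $v^*(x)$, and $v^*$ is Lipschitz.

A3. The data at each $v^*(x)$ are strictly semicopositive or strongly regular.
\end{defn}

Either alternative in A3 makes $v^*(x)$ a stable NE; see \cite[Theorem~3]{LK} and \cite[Section~5.3]{FP}. We say that a solver \emph{tracks} a family if there are $r>0$ and gains $\alpha(K),\theta(K)\to0$ such that \eqref{track} holds whenever $\|x(t)\|$, $\|x(t+1)\|$ and $\|v(t)-v^*(0)\|$ are at most $r$. All our negative results remain valid if $r$ may depend on $K$.

\subsection{A quartic counterexample}
Consider two agents with $\A_1=\A_2=[0,1/8]$ and $\X=[0,1/10]$. With $\psi=2a_1-x$, give both agents the cost
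\begin{equation}\label{quartic}
 J=\tfrac12(a_1+a_2-x)^2+x^2\psi^2-\tfrac18\psi^4.
\end{equation}
The next theorem shows that the classical two-cycle of Newton's method occurs in this game at every scale. All proofs are collected in the Appendix.

\begin{thm}\label{thm:ex}
The family \eqref{quartic} is well posed, $v^*(x)=(x/2,x/2)$, and the data are strictly semicopositive at every $x$. Let $v(0)=0$, let $x(0)=0<x(1)$, and suppose that
\[
 x(t)\le x(t+1)\le\min\{1.02\,x(t),\,0.1\},\qquad t\ge1.
\]
Then, for every $K\ge1$, each subproblem \eqref{JN} met by the solver has exactly one solution, and $\|e(t)\|\ge x(t)/\sqrt2$ for all $t$.
\end{thm}

Thus an arbitrarily slow state trajectory can drive the error from $0$ to more than $0.07$, and the error remains after the state stops moving. No choice among subproblem solutions is involved.

\subsection{Necessity of strong regularity}
We next show that failure is possible at every Hessian that the relaxed condition adds. When \eqref{JN} has several solutions, we use the customary localization and take one nearest to $z^k$, with ties broken arbitrarily.

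\begin{thm}\label{thm:nec}
Let $\C=\prod_i\C_i$ be a product of polyhedral cones. Let $H$ have symmetric positive definite diagonal blocks and be strictly semicopositive on $\C$. The following are equivalent:
\begin{enumerate}
\item[(i)] $(H,\C)$ is strongly regular.
\item[(ii)] The nearest-solution Josephy-Newton method tracks every well-posed family with data $(H,\C)$ at $x=0$.
\end{enumerate}
If (i) fails, then (ii) fails for a family with $\X=[0,\bar x]$ whose NE is $C^\infty$, vanishes at $x=0$, and is strongly regular for all $x>0$. For this family there is a scalar linear plant
\[
 x(t+1)=Ax(t)+b^Tv(t)
\]
that is exponentially stable on $\X$ under $v=v^*(x)$, while the origin of the plant-solver loop is unstable for every $K\ge1$.
\end{thm}

The proof locates a right-hand side at which a solution of the linearized problem is about to disappear. The following lemma provides it.

\begin{lemma}\label{lem:fold}
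Let $(H,\C)$ be as in Theorem~\ref{thm:nec} and not strongly regular. There are vectors $q,w,m,m',g,d_1,d_2$, a number $\varrho>0$, and $c\in\{0,1\}$ such that:
\begin{enumerate}
\item[(a)] $S(q+sw)=\{m+sm'\}$ for $0<s\le\varrho$. The critical cone at these solutions is a fixed subspace, on which the compression of $H$ is nonsingular.
\item[(b)] If $\|a-g\|\le\varrho$ and $|s|\le\varrho$, then $a\in S(q+sw)$ exactly when $(a,s)=(g+\zeta d_j,-c\zeta)$ for some $\zeta\ge0$ and $j\in\{1,2\}$.
\item[(c)] $g\ne m$, and $w^Tg$, $w^Td_1$, $w^Td_2$ are nonzero. If $c=0$, then $d_2=-d_1$ and $3|w^Tg|\,\|d_1\|\le\|g-m\|\,|w^Td_1|$.
\end{enumerate}
\end{lemma}

\begin{remark}\label{rem:ex}
For $H=\big[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\big]$ and $\C=\R^2_+$, the construction gives
\begin{align*}
 F_1&=a_1+2a_2-x+\varphi(x)+(a_1-x)^2,\\
 F_2&=2a_1+a_2-2x.
\end{align*}
The only NE is $(0,2x)$. Linearization underestimates the square and creates two spurious solutions near $(x,0)$, which the solver follows. These data are also quasi-regular. Hence the nearest-solution method can fail even when both conditions of \cite{LK} hold.
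\end{remark}

\begin{remark}
Our games are written in the compact parametric form in which \cite[Theorem~9]{LK} is stated. As MPC problems, they have a single stage and no terminal cost. The flat function $\varphi$ is needed only to defeat all $K$ with one family. Replacing $\varphi(x)$ by $x^\ell$ gives polynomial costs, and the same proof then applies to every $K<\log_2\ell$.
\end{remark}

\section{Lower Bounds for NE and GNE Problems}
For the semismooth Newton method based on the min function, trouble is already visible in the work of Ben Gharbia and Gilbert \cite{BG}. They found cycles on strongly regular linear complementarity problems, and by homogeneity these cycles occur at every scale. One could hope to remove such failures by damping, regularization, or higher derivatives. This section treats all such modifications at once.

\begin{defn}
A \emph{$K$-evaluation solver} receives $x(t)$, $v(t)$ and $x(t+1)$. It chooses up to $K$ points $a$ adaptively. At each it learns the costs and all their partial derivatives, of every order, at $(a,x(t+1))$. It then outputs $v(t+1)$. Its decisions are measurable and may be randomized. It knows the constraints, and its computation is unrestricted.
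\end{defn}

The next theorem shows that neither condition of \cite{LK} is sufficient for any such solver.

\begin{thm}\label{thm:lower}
Let $\X=[0,1/2]$. There is a probability distribution on families with $v^*(0)=0$ in each of the following classes:
\begin{enumerate}
\item[(a)] well-posed two-agent NE problems with scalar actions that are strictly semicopositive, with margin $4/5$, at every $v^*(x)$;
\item[(b)] two-agent problems with $C^\infty$, player-wise strongly convex costs and only nonnegativity constraints, whose KKT solution $v^*(x)$ is unique, smooth in $x$, and quasi-regular at every $x$;
\end{enumerate}
with the following property. For every $K$, every $K$-evaluation solver, and every step from $x(0)=0$, $v(0)=0$ to $x(1)\in(0,1/(K+1)]$,
\begin{equation}\label{lower}
 \Pr\big\{\|e(1)\|\ge x(1)/3\big\}\ge1/3.
\end{equation}
Consequently, for any sequence of solvers indexed by $K$, each class contains a single family that it does not track, even if $\|e(t+1)\|$ in \eqref{track} is replaced by its expectation.
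\end{thm}

\begin{remark}
The constraints in (b) are uncoupled, so the bound applies to the simplest GNE problems. The bound concerns the information that evaluations provide. It does not apply to a solver that is given formulas for the costs.
\end{remark}

\section{A Degree-Guided Newton Method}
We now return to \eqref{GE}, which covers both NE problems and KKT systems. Assume that $f$ and $\nabla_zf$ are continuous near $(\bar z,0)$, and that $\nabla_zf$ is Lipschitz in $z$ with constant $L>0$. Let the data be quasi-regular with nonzero index. In particular, this holds for a NE that is quasi-regular and strictly semicopositive. Let $\nu$ be the number of faces of $\C$, and fix
\[
 \kappa>\max_E\|(I-P_E+P_EH)^{-1}\|,\quad
 \Lambda\ge6\nu\kappa L,\quad M=\nu\Lambda.
\]

\subsection{Selecting a subproblem solution}
Let $f^k(z)$ be the affine part of \eqref{JN}. The solutions of \eqref{JN} are the zeros of
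\[
 \Phi^k(z)=z-\Pi_Z(z-f^k(z)).
\]
In a small ball $\Omega$ about $\bar z$ there are at most $\nu$ of them. The \emph{weight} of a set of these solutions is the sum of the local degrees of $\Phi^k$ at its points. Where $\Phi^k$ is differentiable, the local degree is the sign of its Jacobian determinant. Join two solutions when their distance is at most $\sigma$, and call the connected components \emph{$\sigma$-clusters}.

\begin{defn}
A solution $p\in\Omega$ of \eqref{JN} is \emph{certified} if $p=z^k$, or if its $\sigma$-cluster has nonzero weight for $\sigma=\Lambda\|p-z^k\|^2$.
\end{defn}

A certified solution can be found without knowing $\Lambda$, by the following \emph{gap rule}. Start with all solutions in $\Omega$. Split the current set into two nonempty parts whose distance from each other is as large as possible, and keep a part of nonzero weight. Repeat until one point remains. In Remark~\ref{rem:ex}, the two spurious solutions are close together and have weights $+1$ and $-1$, so the first split discards both.

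The following theorem shows that certification restores a uniform convergence radius.

\begin{thm}\label{thm:pos}
Under the assumptions of this section, there are an open ball $\Omega$ about $\bar z$, a closed ball $B\subset\Omega$ about $\bar z$, and a neighborhood $\X_0$ of $0$ in $\X$ such that the following hold for all $x\in\X_0$ and $z^k\in B$.
\begin{enumerate}
\item[(a)] The gap rule returns a certified solution. Every certified solution $p$ lies in $B$ and is within $M\|p-z^k\|^2$ of a solution of \eqref{GE}.
\item[(b)] If each iteration takes a nearest certified solution, then
\[
 \|z^{k+2}-z^{k+1}\|\le M\|z^{k+1}-z^k\|^2,
\]
and the iterates converge $R$-quadratically to a solution of \eqref{GE}. Uniqueness is not required.
\item[(c)] If \eqref{GE} has only one solution $v^*(x)$ in $\Omega$, then every certified solution satisfies
\[
 \|p-v^*(x)\|\le4M\|z^k-v^*(x)\|^2.
\]
If this uniqueness holds on $\X_0$ and $v^*$ has Lipschitz constant $L_*$, then $K$ certified steps per sample, for states in $\X_0$ and $v(0)\in B$, give \eqref{track} with
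\[
 \alpha(K)=2^{1-2^K},\qquad\theta(K)=L_*2^{1-2^K}.
\]
\end{enumerate}
\end{thm}

\subsection{Application to game-theoretic MPC}
Part (c) is a local replacement for \cite[Theorem~9]{LK}. It supplies the estimate on which the small-gain analysis of \cite{TDO} is built. Theorem~\ref{thm:lower}(a) shows that quasi-regularity cannot be omitted, and Theorem~\ref{thm:lower}(b) shows the same for the nonzero index. Remark~\ref{rem:ex} shows that certification cannot be omitted either.

\begin{remark}
Each iteration uses one evaluation of $f$ and $\nabla_zf$, as does the usual method. The additional cost is that of listing the subproblem solutions in $\Omega$ with their weights, which involves up to $\nu$ matrices. For a KKT system with $m_0$ weakly active constraints at $\bar z$, we have $\nu=2^{m_0}$. The method is therefore inexpensive only when few constraints are weakly active at once.
\end{remark}

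\section{Conclusion}
Quadratic convergence at each fixed state does not imply that a moving equilibrium can be tracked. For strictly semicopositive games with polyhedral constraints and positive definite diagonal Hessian blocks, strong regularity was shown to be exactly the condition that guarantees tracking by the nearest-solution Josephy-Newton method. Strict semicopositivity and quasi-regularity were each shown to be insufficient for all evaluation-based solvers. Together they allow local tracking of a unique Lipschitz equilibrium by a degree-guided method. Whether its enumeration of subproblem solutions can be avoided is left open.

\section*{Appendix}
\subsection{Proof of Theorem \ref{thm:ex}}
The pseudogradient is $F_2=a_1+a_2-x$ and $F_1=F_2+4x^2\psi-\psi^3$. Since $|\psi|\le1/4$, we have $\partial F_1/\partial a_1=1+8x^2-6\psi^2\ge5/8$, so A1 holds.

Because $F_2$ is affine, agent 2 plays $a_2=(x-a_1)_+$ both in the game and in every subproblem. After this substitution, $F_1$ becomes
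\[
 G(a_1)=(a_1-x)_++\psi(4x^2-\psi^2).
\]
This function has the sign of $\psi$. That is clear for $-x\le\psi<2x$. For positive $\psi\ge2x$, it follows from $G\ge\psi/4-\psi^3>0$. Hence the only NE is $(x/2,x/2)$. The Hessian there is $\big[\begin{smallmatrix}1+8x^2&1\\1&1\end{smallmatrix}\big]$. It is positive definite for $x>0$, and strictly semicopositive on $\C=\R_+^2$ for $x=0$.

Let $x>0$ and $y=(2a_1^k-x)/x$. In the subproblem, $G$ is replaced by
\[
 G^k(a_1)=(a_1-x)_++x^2(4-3y^2)\psi+2y^3x^3.
\]
Suppose that $0.95\le|y|\le1.1$. Then
\[
 0<4-3y^2<1.3,\qquad1.7<2|y|^3<2.7.
\]
So $G^k$ is strictly increasing, and the subproblem has one solution. If $y>0$, then $G^k(0)>0$ and $a^{k+1}=(0,x)$. If $y<0$, then $G^k(x)<0<G^k(1.03x)$, so $a_1^{k+1}\in(x,1.03x)$ and $a_2^{k+1}=0$. In both cases $\|a^{k+1}-v^*(x)\|\ge x/\sqrt2$.

The next value of $y$ is $-1$ or lies in $(0.96,1.06)$, even if $x$ is first multiplied by a factor in $[1,1.02]$. The very first step has $y=-1$. Induction completes the proof. \hfill$\square$

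\subsection{Proof of Lemma \ref{lem:fold}}
\emph{Step 1: the normal map.} Let $\Psi(z)=H\Pi_\C(z)+z-\Pi_\C(z)$. We use the standard description of this map \cite{rob92}. The space $\R^n$ is subdivided into $n$-dimensional polyhedral cones, called cells, one for each face $E$ of $\C$. On the cell of $E$, $\Pi_\C=P_E$ and $\Psi$ equals the linear map $A_E=HP_E+I-P_E$. Call the cell singular if $A_E$ is singular. The projection $\Pi_\C$ maps $\Psi^{-1}(-q)$ bijectively onto $S(q)$, with inverse $a\mapsto a-Ha-q$. We call the points of $\Psi^{-1}(-q)$ the preimages over $q$. For a preimage interior to the cell of $E$, the critical cone is the span of $E$.

Every $a\in S(q)$ satisfies
\begin{equation}\label{compl}
 a_i^T(Ha+q)_i=0\quad\text{for all }i.
\end{equation}
Strict semicopositivity therefore gives $S(q)=\{0\}$ for $q\in\C^*$. Since $0\in S(q)$ is equivalent to $q\in\C^*$, a set $S(q)$ with two points never contains $0$. Also, $\Psi$ vanishes only at the origin, and this remains true as $H$ is deformed to $I$. So $\Psi$ is proper and has degree one.

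Choose finitely many hyperplanes through the origin such that the image under $-\Psi$ of each singular cell, and of each proper face of a cell, lies in one of them. They cut $\R^n$ into open chambers. On each chamber, the number of preimages is constant and odd, and the preimages depend linearly on $q$ and lie in the interiors of distinct nonsingular cells.

Some chamber has exactly one preimage. Indeed, for $q$ in the relative interior of $\C^*$, the only preimage is $-q$. It is interior to the cell of the smallest face, which is thus nonsingular. By properness, the preimage stays unique near $q$.

\emph{Step 2: choosing $q$.} We find a point $q$ lying on exactly one of the hyperplanes, with a one-preimage chamber $Q$ on one side. Let $z_m$ be the limit at $q$ of the preimage over $Q$. We also find a preimage $z_g\ne z_m$ over $q$ of one of two types:
\begin{itemize}
\item \emph{fold:} $z_g$ is relatively interior to a facet shared by two nonsingular cells, both of which locally cover the side opposite to $Q$;
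\item \emph{segment:} $z_g$ is interior to a cell of rank $n-1$.
\end{itemize}

Suppose first that some chamber has at least three preimages. Then such a chamber shares a wall with a one-preimage chamber $Q$. Take $q$ on that wall, on no other hyperplane, and outside the images of all faces of codimension at least two. Each preimage over $q$ then belongs to at most two cells. So at least one of the three branches has a limit $z_g\ne z_m$.

This limit is not interior to its cell, since it would then give a second preimage over $Q$. It therefore lies on a facet, which is mapped injectively into the hyperplane of the wall. If the other cell at this facet is nonsingular, it cannot cover the side of $Q$, for the same reason, and we have a fold. If it is singular, its kernel is a line transverse to the facet. Moving $z_g$ slightly along that line gives the segment type.

Suppose next that every chamber has one preimage. Since the degree is one, all nonsingular cells have positive determinant. If no cell were singular, every preimage would be isolated and have positive local degree. Then $\Psi$ would be bijective, contrary to the assumption. Hence some singular cell shares a facet with a nonsingular one, and so has rank $n-1$. The image of its interior is relatively open in one of the hyperplanes. Choose $q$ in that image and on no other hyperplane. Choose $z_g\ne z_m$ on the open segment of preimages inside the cell.

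\emph{Step 3: choosing $w$.} Put $m=\Pi_\C(z_m)$ and $g=\Pi_\C(z_g)$. These are distinct points of $S(q)$, so $g\ne0$. Any $w$ transverse to the wall and pointing into $Q$ gives (a).

For a fold with faces $E_1,E_2$, statement (b) holds with $c=1$ and $d_j=P_{E_j}A_{E_j}^{-1}w$. The face $E_j$ contains $g\neq0$ and is a product of faces. So its span contains a vector $y\ne0$ supported on one agent. For $w=Hy=A_{E_j}y$ we get $w^Td_j=y^THy>0$. Thus $w^Td_j$ is a nonzero quadratic form in $w$, and a generic $w$ gives (c).

For a segment, (b) holds with $c=0$ and $d_1=-d_2=P_Ey$, where $y$ spans $\ker A_E$. Here $d_1\ne0$, since otherwise $A_Ey=y$. The vectors $g$ and $d_1$ are independent. Otherwise $\lambda g\in S(q)$ for all $\lambda$ near $1$, and \eqref{compl} would give $g_i^T(Hg)_i=0$ for all $i$. Hence the set of $w$ with
\[
 0<3|w^Tg|\,\|d_1\|<\|g-m\|\,|w^Td_1|
\]
is nonempty, open and symmetric. It contains a vector transverse to the wall and pointing into $Q$. \hfill$\square$

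\subsection{Proof of Theorem \ref{thm:nec}}
The implication (i)$\Rightarrow$(ii) is known \cite{DR10,TDO}. It also follows from Theorem~\ref{thm:pos}(c), whose proof is independent of this one. Indeed, strong regularity excludes singular cells, and it makes the subproblem uniquely solvable near $\bar z$ \cite{rob80}. That solution is both nearest and certified.

Now let (i) fail, and take the objects of Lemma~\ref{lem:fold}.

\emph{Step 1: the family.} Let $\A=\C\cap[-r,r]^n$ and $\tau=w^T(a-xg)$. Define
\begin{align*}
 J_i={}&\tfrac12a_i^TH_{ii}a_i+\tfrac13\tau^3\\
 &+a_i^T\Big(\sum_{j\ne i}H_{ij}a_j+xq_i+\varphi(x)w_i\Big),
\end{align*}
so that
\[
 F(a,x)=Ha+xq+\big(\varphi(x)+\tau^2\big)w.
\]
For small $r$ and $\bar x$, A1 holds. At $x=0$ the origin is a NE with data $(H,\C)$.

Any NE satisfies $a_i^TF_i(a,x)\le0$ for all $i$, since $0\in\A_i$. Therefore
\[
 \mu\|a\|\le\|F(a,x)-Ha\|\le C(x+\|a\|^2)
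\]
for a constant $C$. For small $r$ this gives $\|a\|=O(x)$, so the box constraints are inactive for small $\bar x$.

For $x>0$, put $\rho=\varphi(x)+\tau^2$, which is positive and $O(x^2)$. Then $a/x\in S(q+(\rho/x)w)$. By Lemma~\ref{lem:fold}(a), $a=xm+\rho m'$, where
\[
 \rho=\varphi(x)+\big(xw^T(m-g)+\rho w^Tm'\big)^2.
\]
By the implicit function theorem, this equation has a unique small solution $\rho(x)$. It is smooth, is $O(x^2)$, and is positive for $x>0$. Conversely, it defines a NE. Thus $v^*(x)=xm+O(x^2)$ is unique and smooth. For $x>0$, its critical cone is the subspace in Lemma~\ref{lem:fold}(a) and its Hessian is $H+O(x)$. So it is strongly regular, and the family is well posed.

\emph{Step 2: one Newton step.} Let $x>0$ be small and $\tau_k=w^T(a^k-xg)$. Suppose that
\begin{equation}\label{stepcond}
 \|a^k-xg\|\le\varrho x/4,\qquad\tau_k^2\ge2\varphi(x).
\end{equation}
The subproblem replaces $\tau^2$ by $2\tau_k\tau-\tau_k^2$. On the ball $\|a-xg\|\le\varrho x$, this quantity is $O(x^2)$ and the box constraints are inactive. By Lemma~\ref{lem:fold}(b), the solutions in this ball are its points $xg+\zeta d_j$ with $\zeta\ge0$ and
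\begin{equation}\label{ghost}
 \zeta\,(c+2\tau_kw^Td_j)=\tau_k^2-\varphi(x).
\end{equation}
If one such point is within $\varrho x/4$ of $xg$, it is closer to $a^k$ than any point outside the ball. The nearest solution then satisfies \eqref{ghost}.

If $c=1$, both values of $j$ give a solution. For either one,
\begin{equation}\label{c1}
 \|a^{k+1}-xg\|\le C_0x^2,\qquad|\tau_{k+1}|\ge\tau_k^2/C_0,
\end{equation}
where $C_0$ depends only on the objects in the lemma. If $c=0$, then \eqref{ghost} gives the single point
\begin{equation}\label{c0}
 a^{k+1}=xg+\frac{\tau_{k+1}}{w^Td_1}d_1,\qquad
 \tau_{k+1}=\frac{\tau_k^2-\varphi(x)}{2\tau_k},
\end{equation}
and $\tau_{k+1}/\tau_k\in[1/4,1/2]$.

\emph{Step 3: the closed loop.} Put $D=\|g-m\|$. Fix $\gamma\in(0,1/4]$ with $\gamma(D+3\|g\|)\le\varrho/4$. Let $b=(\tfrac12+2\gamma)(g-m)/D^2$, so that $\|b\|\le1/D$. The plant is
\begin{equation}\label{plant}
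 x^+=\tfrac12x+b^T(v-xm)=(1+2\gamma)x+b^T(v-xg).
\end{equation}
Under $v=v^*(x)$ it becomes $x^+=x/2+O(x^2)$, which is exponentially stable on $[0,\bar x]$ for small $\bar x$.

Fix $K$. We claim that, for some $x_K>0$, one sample of the plant-solver loop preserves the following property whenever $0<x\le x_K$:
\begin{itemize}
\item if $c=1$, then $\|v-xg\|\le C_0x^2$;
\item if $c=0$, then $v=xg-\lambda x\,(w^Tg/w^Td_1)\,d_1$ with $0\le\lambda\le3\gamma$.
\end{itemize}

For small $x$, the property implies $\|v-xg\|\le\gamma Dx$; when $c=0$ this uses Lemma~\ref{lem:fold}(c). By \eqref{plant}, $x^+=(1+\gamma')x$ with $\gamma\le\gamma'\le3\gamma$. The warm start therefore satisfies $\|v-x^+g\|\le\varrho x^+/4$, and
\[
 \tau_0=w^T(v-xg)-\gamma'x\,w^Tg.
\]
In both cases $|\tau_0|\ge\gamma x|w^Tg|/2$ for small $x$.

Suppose that the second condition in \eqref{stepcond} holds at each step. If $c=1$, then \eqref{c1} restores the property at $x^+$ after every step. If $c=0$, then $\tau_0=-(\lambda+\gamma')xw^Tg$ with $\lambda+\gamma'\le6\gamma$. By \eqref{c0}, each step keeps the sign of $\tau$ and at least halves it, so the property is again restored. In both cases the points given by \eqref{ghost} are within $\gamma Dx^+\le\varrho x^+/4$ of $x^+g$, as Step~2 requires.

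Finally, \eqref{c1} and \eqref{c0} give inductively $|\tau_k|\ge\epsilon_kx^{2^k}$, with constants $\epsilon_k>0$. Since $\varphi$ vanishes to infinite order at $0$, the second condition in \eqref{stepcond} does hold for all $k<K$ when $x_K$ is small. This proves the claim.

Start the loop at $(x,v)=(x_0,x_0g)$ with $x_0>0$ arbitrarily small. The state grows by a factor of at least $1+\gamma$ per sample until it exceeds $x_K$. So the origin is unstable. Along this trajectory, $Dx/2\le\|e\|\le2Dx$ and $|x^+-x|\le x$. Hence \eqref{track} would force $2D\alpha(K)+\theta(K)\ge D/2$ for every $K$, and (ii) fails. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}
\emph{Step 1: a zero that cannot be reached.} Fix a smooth function $\chi$ that is supported in $(-1,1)$, equals $1$ on $[-1/2,1/2]$, and has integral zero. The function $\varphi(r)\chi(u/r)$, extended by $0$ for $r\le0$, is $C^\infty$ on $\R^2$.

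Let $c_1,c_2,\dots$ be independent and uniform on $[-1,1]$. Starting from $r_1=x$ and $u_0=0$, define functions of $x$ by
\[
 \eta_j=\omega_j\varphi(r_j),\quad
 u_j=u_{j-1}+c_j\eta_j,\quad
 r_{j+1}=4^{-j}\eta_j,
\]
and put $b_j(u,x)=\eta_j\chi((u-u_{j-1})/r_j)$. The deterministic constants $\omega_j\in(0,1/4]$ are chosen in turn. We take $\omega_j$ so small that, for all values of the $c_i$, the derivatives of order at most $j$ of $b_j$ and of $\varphi(x-1/j)b_j$ are bounded by $2^{-j}/10$ on $\R\times\X$. Then
\[
 h=u-\sum_jc_jb_j,\qquad\beta=\sum_j\varphi(x-1/j)\,b_j
\]
are $C^\infty$, and the $u$-derivatives of $h$ and $h-\beta$ lie in $[4/5,6/5]$. Define their antiderivatives in $u$ by
\[
 U=\frac{u^2}{2}-\int_{-\infty}^u\sum_jc_jb_j,\qquad
 U'=U-\int_{-\infty}^u\beta.
\]

For $x>0$, let $I_j=[u_{j-1}-r_j,u_{j-1}+r_j]$. Both $b_j$ and its antiderivative vanish outside $I_j$. Since $r_{j+1}\le\eta_j\le r_j/4$, the interval $I_{j+1}$ lies in the middle half of $I_j$. At the common point $u_*=\sum_jc_j\eta_j$ we have $b_j=\eta_j$ for all $j$. Hence
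\begin{equation}\label{zero}
 h(u_*,x)=0,\qquad\beta(u_*,x)>0,\qquad|u_*|\le x/2.
\end{equation}
The zero $u'$ of $h-\beta$ thus satisfies $u_*<u'<x$. Both zeros are smooth functions on $\X$ that vanish at $x=0$.

\emph{Step 2: class (a).} Let $\A_i=[0,1]$ and $u=a_1+a_2-x$. A fair coin, independent of the $c_j$, decides whether $(J_1,J_2)$ is $(U,U')$ or $(U',U)$. Consider the first case, with $x>0$.

If a NE had $a_1>0$, then $F_1\le0$ and so $u\le u_*$. This gives $F_2<0$ and $a_2=1$, so that $u>1-x\ge x$, a contradiction. Hence the only NE is $(0,x+u')$. There $F_1>0$, the critical cone is $\{0\}\times\R$, and $H_{22}\ge4/5$. At $x=0$, the only NE is $0$, and $H$ is the all-ones matrix, which has margin $1$ on $\R^2_+$.

The other outcome of the coin gives the NE $(x+u',0)$. By \eqref{zero}, the two equilibria are at least $x/\sqrt2$ apart.

\emph{Step 3: class (b).} Agent 1 chooses $p\in\R^2_+$, and agent 2 chooses $(y,u)\in\R^2\times\R$. The costs are
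\begin{align*}
 J_1&=\tfrac12(p_1-2y_1+x)^2+\tfrac12\big(p_2-2y_2-\beta(u,x)\xi\big)^2,\\
 J_2&=\tfrac12\|y-p\|^2+U(u,x),
\end{align*}
where the coin decides whether $\xi=y_1$ or $\xi=x-y_1$. The KKT conditions give $u=u_*$, $y=p$, and
\[
 p_1=(2p_1-x)_+,\qquad p_2=(2p_2+\beta\xi)_+.
\]
The first equation forces $p_1\in\{0,x\}$, so $\xi\ge0$. By \eqref{zero}, the second then forces $\xi=p_2=0$; this also holds at $x=0$. The multiplier is $\lambda=(x-p_1,0)$. So the KKT solution is unique and smooth, with $p_1=0$ or $p_1=x$ according to the coin.

To check quasi-regularity, linearize the stationarity equations. This gives
\[
 \dot u=0,\quad\dot y=\dot p,\quad
 \dot\lambda_1=-\dot p_1,\quad
 \dot\lambda_2=-\dot p_2\mp\beta\dot p_1.
\]
Each matrix in Definition~\ref{def:reg} adds, for each $j$, one of the equations $\dot p_j=0$ or $\dot\lambda_j=0$. In every case the only solution is zero.

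\emph{Step 4: the coin stays hidden.} Fix $x=x(1)\le1/(K+1)$ and $k\le K$. Consider an evaluation whose $u$-coordinate lies outside $I_{k+1}$. The terms with $j>k$ vanish near that point. The terms of $\beta$ with $j\le k$ vanish there with all their derivatives, because $x<1/j$. So the answer depends only on $c_1,\dots,c_k$, and not on the coin.

Consider an auxiliary run in which the $k$th evaluation is always answered with $\beta=0$ and with the sum in $U$ truncated at $j=k$. Its $k$th query depends only on the solver's randomness and on $c_1,\dots,c_{k-1}$. The center of $I_{k+1}$ is $u_{k-1}+c_k\eta_k$. So this query lies in $I_{k+1}$ with probability at most $r_{k+1}/\eta_k=4^{-k}$.

With probability at least $2/3$, none of these events occurs. The auxiliary run then coincides with the true run for both outcomes of the coin. The two solutions are more than $2x/3$ apart, so the common output is at distance at least $x/3$ from one of them. This proves \eqref{lower}.

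For the last assertion, fix a family. Let $\pi(K,l)$ be the probability, over the solver's randomness, that $\|e(1)\|\ge x(1)/3$ when $x(1)=1/l$. Its mean over families is at least $1/3$ for $l>K$. Since $\pi\le1$, two applications of the reverse Fatou lemma give a family with
\[
 \limsup_{K\to\infty}\ \limsup_{l\to\infty}\ \pi(K,l)\ge1/3.
\]
On this family, \eqref{track} in expectation forces $\limsup_K\theta(K)\ge1/9$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:pos}}
\emph{Step 1: local structure.} Let $\Phi(z)=z-\Pi_Z(z-f(z,x))$, whose zeros are the solutions of \eqref{GE}. Since $\Pi_Z$ is nonexpansive,
\begin{equation}\label{taylor}
 \|\Phi(z)-\Phi^k(z)\|\le\tfrac L2\|z-z^k\|^2.
\end{equation}
Put $\bar f=f(\bar z,0)$. For polyhedral $Z$ and small $y$, one has $\Pi_Z(\bar z-\bar f+y)=\bar z+\Pi_\C(y)$ \cite[Chapter~4]{FP}. Choose the radius $R$ of $\Omega$, and the neighborhood $\X_0$, small. Then, for $z^k\in\Omega$, the map $\Phi^k$ agrees at each point of $\overline\Omega$ with one of the $\nu$ affine maps
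\[
 z\mapsto z-\bar z-P_E\big(z-\bar z-f^k(z)+\bar f\big),
\]
whose linear parts have inverses of norm at most $\kappa$. If $z_E$ denotes the zero of such a map, then
\begin{equation}\label{pieces}
 \|\Phi^k(z)\|\ge\kappa^{-1}\min_E\|z-z_E\|,\qquad z\in\overline\Omega.
\end{equation}
Let $L_0$ be a common Lipschitz constant of the maps $\Phi^k$. Choose the radius $r$ of $B$ so that
\begin{equation}\label{radius}
 4r<R,\qquad16Mr\le1,\qquad8\nu\kappa L_0M^2r^2<1.
\end{equation}
After shrinking $\X_0$, every $z^k\in B$ gives
\[
 \|z_E-\bar z\|\le\kappa\big(\tfrac L2r^2+\|f(\bar z,x)-\bar f\|\big)\le r.
\]
So $\Phi^k$ has at most $\nu$ zeros in $\overline\Omega$, all in $B$. For small $r$ and $\X_0$, the map $\Phi^k(\bar z+y)$ is uniformly close to $y-\Pi_\C(y-Hy)$, which has norm at least $R/\kappa$ when $\|y\|=R$. The total weight of the zeros is therefore the index, which is nonzero.

\emph{Step 2: the gap rule.} Apply the rule to any finite set of nonzero weight, and fix $\sigma\ge0$. Consider the first time at which the current set is connected at scale $\sigma$. All earlier splits had gaps larger than $\sigma$. So this set is an entire $\sigma$-cluster. It has nonzero weight and contains the output. Thus the cluster of the output has nonzero weight at every scale, and the output is certified.

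\emph{Step 3: proof of (a).} Let $p$ be certified and put $\delta=\|p-z^k\|\le2r$. If $\delta=0$, then $p$ solves \eqref{GE}. Otherwise put
\[
 \sigma=\Lambda\delta^2,\qquad\epsilon=\frac{\sigma}{2\nu\kappa}\ge3L\delta^2,
\]
and let $W=\{z\in\Omega:\|\Phi^k(z)\|<\epsilon\}$. By \eqref{pieces}, $W$ is covered by $\nu$ balls of radius $\kappa\epsilon\le r$ with centers in $B$. Hence $\overline W\subset\Omega$, and each connected component of $W$ has diameter at most $2\nu\kappa\epsilon=\sigma$.

All zeros in one component thus belong to the same $\sigma$-cluster. The weight of the cluster of $p$ is therefore the sum of the degrees of $\Phi^k$ on the components that it meets. One such component $V$ has nonzero degree. The cluster has at most $\nu$ points, so
\begin{equation}\label{V}
 \|z-p\|\le\nu\sigma=M\delta^2\le\delta/2,\qquad z\in\overline V.
\end{equation}
On $\partial V$ we have $\|\Phi^k\|=\epsilon$, while \eqref{taylor} gives $\|\Phi-\Phi^k\|\le\frac98L\delta^2<\epsilon$. So $\Phi$ has the same nonzero degree on $V$ and has a zero there. This proves (a).

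\emph{Step 4: proof of (b).} Let $z^{k+1}=p$. If $\delta=0$, the sequence is constant. Otherwise, \eqref{taylor} and \eqref{V} give
\[
 \|\Phi^{k+1}-\Phi^k\|\le\tfrac54L\delta^2<\epsilon/2\quad\text{on }\overline V.
\]
So the zeros of $\Phi^{k+1}$ in $V$ have nonzero total weight, and $\|\Phi^{k+1}\|\ge\epsilon/2$ on $\partial V$. These zeros are therefore at distance at least $\epsilon/L_0$ from all other zeros.

Apply the gap rule to the zeros in $V$, and let $p'$ be the result. By Step~2, its cluster among all zeros in $\Omega$ has nonzero weight at every scale below $\epsilon/L_0$. By \eqref{V} and \eqref{radius},
\[
 \Lambda\|p'-p\|^2\le\Lambda M^2\delta^4<\epsilon/L_0.
\]
Thus $p'$ is certified, and a nearest certified solution is within $M\delta^2$ of $p$. Since $M\delta\le1/8$, the iterates converge $R$-quadratically to a point of $B$. By (a), that point solves \eqref{GE}.

\emph{Step 5: proof of (c).} By (b), $v^*(x)\in B$. By (a) and uniqueness, $\|p-v^*(x)\|\le M\delta^2\le\delta/2$. Hence $\delta\le2\|z^k-v^*(x)\|$, which gives the quadratic estimate. Since $4M\|z^0-v^*(x)\|\le8Mr\le1/2$, iterating it yields
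\[
 \|z^K-v^*(x)\|\le2^{1-2^K}\|z^0-v^*(x)\|.
\]
Now take $x=x(t+1)$ and $z^0=v(t)$, and use $\|z^0-v^*(x)\|\le\|e(t)\|+L_*\|x(t+1)-x(t)\|$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{josephy} N. H. Josephy, ``Newton's method for generalized equations,'' Tech. Summary Rep. 1965, Mathematics Research Center, Univ. of Wisconsin, 1979.

\bibitem{TDO} D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky, ``Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction,'' \emph{Automatica}, vol. 117, 108973, 2020.

\bibitem{rob80} S. M. Robinson, ``Strongly regular generalized equations,'' \emph{Math. Oper. Res.}, vol. 5, 1980.

\bibitem{zavala} V. M. Zavala and M. Anitescu, ``Real-time nonlinear optimization as a generalized equation,'' \emph{SIAM J. Control Optim.}, vol. 48, 2010.

\bibitem{DKRV} A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov, ``An Euler--Newton continuation method for tracking solution trajectories of parametric variational inequalities,'' \emph{SIAM J. Control Optim.}, vol. 51, 2013.

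\bibitem{aragon} F. J. Arag\'on Artacho, A. L. Dontchev, M. Gaydu, M. H. Geoffroy, and V. M. Veliov, ``Metric regularity of Newton's iteration,'' \emph{SIAM J. Control Optim.}, vol. 49, 2011.

\bibitem{DR96} A. L. Dontchev and R. T. Rockafellar, ``Characterizations of strong regularity for variational inequalities over polyhedral convex sets,'' \emph{SIAM J. Optim.}, vol. 6, 1996.

\bibitem{KJ} V. Kungurtsev and J. J\"aschke, ``A predictor-corrector path-following algorithm for dual-degenerate parametric optimization problems,'' \emph{SIAM J. Optim.}, vol. 27, 2017.

\bibitem{bonnans} J. F. Bonnans, ``Local analysis of Newton-type methods for variational inequalities and nonlinear programming,'' \emph{Appl. Math. Optim.}, vol. 29, 1994.

\bibitem{LK} M. Liu and I. Kolmanovsky, ``Newton methods in generalized Nash equilibrium problems with applications to game-theoretic model predictive control,'' arXiv:2412.06186.

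\bibitem{DR10} A. L. Dontchev and R. T. Rockafellar, ``Newton's method for generalized equations: A sequential implicit function theorem,'' \emph{Math. Program.}, vol. 123, 2010.

\bibitem{BS} T. Boult and K. Sikorski, ``Can we approximate zeros of functions with nonzero topological degree?'' \emph{J. Complexity}, vol. 4, 1988.

\bibitem{GP} M. S. Gowda and J.-S. Pang, ``Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory,'' \emph{Math. Oper. Res.}, vol. 19, 1994.

\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{FFK} F. Facchinei, A. Fischer, and C. Kanzow, ``On the accurate identification of active constraints,'' \emph{SIAM J. Optim.}, vol. 9, 1998.

\bibitem{BG} I. Ben Gharbia and J. C. Gilbert, ``Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a $P$-matrix,'' \emph{Math. Program.}, vol. 134, 2012.

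\bibitem{rob92} S. M. Robinson, ``Normal maps induced by linear transformations,'' \emph{Math. Oper. Res.}, vol. 17, 1992.
\end{thebibliography}

\end{document}
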